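# Risk of Phase Incoherence in Time-Delayed Power Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the formula of Somarakis, Liu and Motee for the value-at-risk of phase incoherence under delayed and noisy wide-area control. The setting is theirs: linearized swing dynamics, identical generators, a uniform delay, and symmetric gains that commute with each other and with the Laplacian. The original proof imports a theorem on stability switches and the asymptotic theory of delay equations. We replace these by a comparison of two branches of one argument and a scalar Fourier inversion. The formula is proved whenever the disagreement modes have no characteristic root in the closed right half-plane. This includes every point of the original parameter domain at which the spectral integral is finite, as well as some points outside that domain.

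## I. Introduction

Wide-area control damps oscillations in a power grid by feeding back measurements from distant generators [3], [4]. These measurements arrive late and carry errors, so the feedback can itself drive rotor phases apart. Somarakis, Liu and Motee [1], [2] quantified this effect by a value-at-risk. Their main result, Theorem 3 of [1], gives the risk for each pair of generators in terms of the Laplacian spectrum, the gains, the noise intensities and the delay. Throughout, theorem numbers and comparisons refer to the arXiv version [1].

The proof in [1], the only one known to us, has three layers. The first obtains a stability region, in three cases, from the stability-switch theorem in [5, Sec. 3.3], which goes back to [6]. That theorem follows the characteristic roots as the delay grows, finds the direction of each crossing, and orders two sequences of critical delays. The second layer obtains the limiting Gaussian law from the representation and exponential decay theory of functional differential equations [7], [8]. The third evaluates a Gaussian quantile. Recent work on vehicle platoons follows the same pattern [9].

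In this work the delay stays fixed and no result on delay equations is imported. We divide the characteristic function by its delay-free counterpart. On the imaginary axis, the quotient has one explicit branch of its argument where the plant dominates the feedback, and another where the feedback dominates. Matching the branches at two frequencies counts the unstable roots in all three cases at once. A scalar inversion integral then gives both the decay of transients and the variance.

The ingredients have a history. Root counting by the argument principle underlies Nyquist's criterion [10] and the formulas of Stépán [11] and Hassard [12]. Inspecting the phase at gain crossovers is the classical idea of a phase margin. The count itself also follows from the crossing analysis of [6], so our contribution is its short derivation. The contour shift is a textbook device [7, Ch. 1], and transform descriptions of the kernel and spectrum of stochastic delay equations appear in [13], [14]. Diagonalization, Parseval's identity and the Gaussian quantile play the same roles as in [1].

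## II. Mathematical Notations

*Complex Analysis:* The imaginary unit is $\mathrm i$, and $\mathbb C_+=\{z:\operatorname{Re}z\ge0\}$. The principal argument $\operatorname{Arg}$ is continuous on $\mathbb C\setminus(-\infty,0]$, with values in $(-\pi,\pi)$. Zeros are counted with multiplicity. The Laplace transform is $\hat x(z)=\int_0^\infty e^{-zt}x(t)\,\mathrm dt$.

*Graphs:* $L$ is the Laplacian of a connected, undirected, weighted graph on $n$ nodes, and $1_n$ is the vector of ones. The complete incidence matrix $B_n$ maps $\theta$ to the vector of differences $\theta^{(i)}-\theta^{(j)}$, $i<j$.

*Probability:* $\xi_t$ is a standard Brownian motion in $\mathbb R^{3n}$. For $\varepsilon\in(0,1)$, the number $\nu_\varepsilon>0$ is defined by $\mathbb P(|Y|>\nu_\varepsilon)=\varepsilon$ with $Y\sim\mathcal N(0,1)$.

## III. Power Networks with Delayed Feedback

The deviations of the phases and frequencies from equilibrium obey

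$$
\begin{aligned}
\mathrm d\theta_t&=\omega_t\,\mathrm dt,\\
\mathrm d\omega_t&=-\big(L\theta_t+d\,\omega_t+M\theta_{t-\tau}+K\omega_{t-\tau}\big)\,\mathrm dt+H\,\mathrm d\xi_t,
\end{aligned}\tag{1}
$$

where $H=\big[\tfrac{\eta}{J}I_n\ \big|\ \eta'M\ \big|\ \eta'K\big]$. The constants $\eta$ and $\eta'$ are the intensities of the load noise and the measurement noise. The gains are normalized as in the theorems and proofs of [1], with no factor $J^{-1}$ in the feedback.

The initial history is any fixed, bounded, measurable function on $[-\tau,0]$. Solving (1) on successive intervals of length $\tau$ gives a unique solution.

**Assumption 1.** All generators have the same inertia $J>0$, damping ratio $d>0$ and delay $\tau>0$.

**Assumption 2.** The gains $M$ and $K$ are real and symmetric, and $L,M,K$ commute pairwise.

Let $Q=[q_1|\cdots|q_n]=[q_{il}]$ be an orthogonal matrix of common eigenvectors, with $q_1=1_n/\sqrt n$. Write $\lambda_l,\mu_l,\kappa_l$ for the eigenvalues of $L,M,K$ on $q_l$, and put

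$$
(s;k)_l=(s_1,s_2;k_1,k_2)_l=\big(d\tau,\ \lambda_l\tau^2;\ \mu_l\tau^2,\ \kappa_l\tau\big).
$$

The problem is to find the limiting law of $y_t=B_n\theta_t$ and the risk of each of its coordinates.

## IV. Modal Stability & Steady-State Statistics

This section states the two intermediate results on which the risk formula rests. The proofs are in Appendix A.

### A. Modal Stability

For real parameters $(s;k)$, define

$$
P(z)=z^2+s_1z+s_2,\qquad G(z)=k_2z+k_1,\qquad \chi(z)=P(z)+G(z)e^{-z}.
$$

We call $(s;k)$ *stable* if $\chi$ has no zero in $\mathbb C_+$. The spectral function of [1] is

$$
f(s;k)=\int_{\mathbb R}\frac{\mathrm dr}{|\chi(\mathrm ir)|^2}.\tag{2}
$$

With $\Delta=k_2^2+2s_2-s_1^2$, we have

$$
|P(\mathrm ir)|^2-|G(\mathrm ir)|^2=r^4-\Delta r^2+s_2^2-k_1^2.\tag{3}
$$

This is a monic quadratic in $r^2$. Hence the *band* $\{r\ge0:|P(\mathrm ir)|\le|G(\mathrm ir)|\}$ is either an interval $[\gamma_-,\gamma_+]$ or empty. If it is empty, set $\gamma_\pm=0$. The positive solutions of $|P(\mathrm ir)|=|G(\mathrm ir)|$ are exactly the positive numbers among $\gamma_\pm$.

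Suppose that $P+G$ has no zero on the imaginary axis. Define $\varphi_\pm\in(0,2\pi)$ by

$$
G(\mathrm i\gamma_\pm)=-e^{\mathrm i\varphi_\pm}P(\mathrm i\gamma_\pm)\quad\text{if }\gamma_\pm>0,\qquad \varphi_\pm=\pi\quad\text{if }\gamma_\pm=0,\tag{4}
$$

and let $\psi_\pm=(\gamma_\pm-\varphi_\pm)/(2\pi)$.

**Lemma 1.** *Suppose that $P+G$ has no zero on the imaginary axis and has $N_0$ zeros in $\mathbb C_+$. Then $\chi$ has a zero on the imaginary axis if and only if $\psi_+$ or $\psi_-$ is an integer. If neither is an integer, the number of zeros of $\chi$ in $\mathbb C_+$ is*

$$
N=N_0+2\big(\lceil\psi_+\rceil-\lceil\psi_-\rceil\big).\tag{5}
$$

The parameter domain of [1] is a union of three sets $\mathbb W_1,\mathbb W_2,\mathbb W_3$, recalled in Appendix B. Each of them requires stability without delay:

$$
s_1+k_2>0,\qquad s_2+k_1>0.\tag{6}
$$

**Theorem 1.** *Under (6), the point $(s;k)$ is stable if and only if some integer $m$ satisfies*

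$$
\gamma_->\varphi_-+2(m-1)\pi\qquad\text{and}\qquad\gamma_+<\varphi_++2m\pi.\tag{7}
$$

*In particular, every point of $\mathbb W_1\cup\mathbb W_2\cup\mathbb W_3$ at which $f$ is finite is stable.*

### B. Steady-State Statistics

Set $\mathfrak f_1=0$ and, for $l\ge2$,

$$
b_l^2=\frac{\eta^2}{J^2}+\eta'^2\big(\mu_l^2+\kappa_l^2\big),\qquad \mathfrak f_l=\tau^3\,b_l^2\,f\big((s;k)_l\big).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $(s;k)_l$ be stable for $l=2,\dots,n$. Then each $\mathfrak f_l$ is finite and, for every initial history, $y_t$ converges in distribution to*

$$
\bar y\sim\mathcal N\Big(0,\ \frac1{2\pi}B_nQ\operatorname{diag}\{\mathfrak f_l\}Q^TB_n^T\Big).
$$

## V. Risk of Phase Incoherence

Fix $\zeta>0$, $c>1$ and $\varepsilon\in(0,1)$. Following [1], the systemic sets and the value-at-risk of a real random variable $y$ are

$$
U_\delta=\Big(\zeta\frac{1+\delta}{c+\delta},\,\infty\Big),\qquad \mathcal R_\varepsilon(y)=\inf\big\{\delta>0:\ \mathbb P(|y|\in U_\delta)<\varepsilon\big\},
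$$

where $\inf\emptyset=+\infty$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $(s;k)_l$ be stable for $l=2,\dots,n$. This is the case, in particular, if these points lie in $\mathbb W_1\cup\mathbb W_2\cup\mathbb W_3$ and $f$ is finite at each of them. For $i\neq j$, put*

$$
\sigma_{ij}=\sqrt{\frac1{2\pi}\sum_{l=2}^n(q_{il}-q_{jl})^2\,\mathfrak f_l}.
$$

*Then the steady-state phase difference of generators $i$ and $j$ has risk*

$$
\mathcal R_\varepsilon\big(\bar y^{(i,j)}\big)=
\begin{cases}
0,&\sigma_{ij}\le\dfrac{\zeta}{c\nu_\varepsilon},\\[3mm]
\dfrac{c\,\sigma_{ij}\nu_\varepsilon-\zeta}{\zeta-\sigma_{ij}\nu_\varepsilon},&\dfrac{\zeta}{c\nu_\varepsilon}<\sigma_{ij}<\dfrac{\zeta}{\nu_\varepsilon},\\[3mm]
+\infty,&\sigma_{ij}\ge\dfrac{\zeta}{\nu_\varepsilon}.
\end{cases}\tag{8}
$$

This contains Theorem 3 of [1]. Finiteness of $f$ is implicit there, since $f$ is introduced as a real-valued function, and Section VI-B shows that it cannot be dropped. No condition is placed on the average mode $l=1$.

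## VI. Case Studies

These two examples compare our hypothesis with the domain of [1]. The proofs do not depend on them.

### A. A Mode Stabilized by the Delay

Take $(s;k)=(\tfrac34,12;0,-\tfrac54)$. Then $P+G=z^2-\tfrac12z+12$, so (6) fails and $N_0=2$. The right side of (3) is $(r^2-9)(r^2-16)$, so $\gamma_-=3$ and $\gamma_+=4$. By (4), $e^{\mathrm i\varphi_\pm}=(3\mp4\mathrm i)/5$, which gives $\varphi_-\in(0,\pi/2)$ and $\varphi_+\in(3\pi/2,2\pi)$.

Thus $\psi_-\in(0,1)$ and $\psi_+\in(-1,0)$, and (5) gives $N=0$. Theorem 3 admits this mode, although it lies outside the domain of [1].

### B. A Resonant Mode

The point $(1,\pi^2;0,1)$ belongs to $\mathbb W_1$, but $\chi(\mathrm i\pi)=0$, so $f=\infty$. At such points the steady state can fail to exist.

Indeed, suppose that the characteristic function $\chi_l$ of mode $l$ has an imaginary zero $z_0$, and let $h_l$ be its impulse response (both are defined in Appendix A). If $h_l$ were square integrable, the identity $\chi_l\hat h_l=1$ would extend to $\operatorname{Re}z>0$. Cauchy–Schwarz would give $|\chi_l(z_0+a)|\ge\sqrt{2a}/\|h_l\|_2$ for $a>0$, contradicting $\chi_l(z_0+a)=O(a)$.

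Hence $\|h_l\|_2=\infty$. The representation (13) below does not use stability. It shows that the Gaussian variable $y_t^{(i,j)}$ has variance tending to infinity, and so has no limiting law, whenever $b_l(q_{il}-q_{jl})\ne0$.

## VII. Discussion

The main saving is in the stability layer. Identity (9) replaces the continuation of roots in the delay, the computation of crossing directions, and the determination of the last stability switch. The three sets of [1] become the single test (7).

In the statistical layer, convergence in law needs no decay rate. The inversion contour can therefore stop at the imaginary axis, and neither a spectral gap nor a matrix-valued Stieltjes representation is required. The argument uses only elementary complex and Fourier analysis, Gronwall's inequality, and basic properties of Wiener integrals.

We have not addressed the convergence of the average mode, which does not enter the risk, or the design limits in Theorems 4 and 5 of [1].

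## Appendix

### A. Proofs

***1) Lemma 1:*** We have $\chi(0)=(P+G)(0)\ne0$, and the zeros of $\chi$ are symmetric about the real axis. A zero $\mathrm ir$ with $r>0$ forces $|P(\mathrm ir)|=|G(\mathrm ir)|$, so $r$ is one of $\gamma_\pm$. At such a point $P\neq0$, because $P+G\ne0$, and (4) gives $\chi=P\cdot(1-e^{-2\pi\mathrm i\psi_\pm})$. This proves the first claim.

Now assume that $\psi_\pm\notin\mathbb Z$. Put $m_\pm=\lceil\psi_\pm\rceil$ and $F=\chi/(P+G)$. Then $F(0)=1$, $F(\bar z)=\overline{F(z)}$, and $F(z)\to1$ as $|z|\to\infty$ in $\mathbb C_+$. By the argument principle on a large half-disc, a continuous argument of $F(\mathrm ir)$ changes by $-\pi(N-N_0)$ as $r$ runs from $0$ to $\infty$.

With $P$ and $G$ evaluated at $\mathrm ir$, we have

$$
F(\mathrm ir)=\frac{1+e^{-\mathrm ir}G/P}{1+G/P}\quad\text{if }|G|\le|P|,\qquad
e^{\mathrm ir}F(\mathrm ir)=\frac{1+e^{\mathrm ir}P/G}{1+P/G}\quad\text{if }|P|\le|G|.
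$$

A nonzero number $1+w$ with $|w|\le1$ has positive real part, so neither quotient lies in $(-\infty,0]$. Therefore

$$
A_{\rm out}(r)=\operatorname{Arg}F(\mathrm ir),\qquad A_{\rm in}(r)=\operatorname{Arg}\big(e^{\mathrm ir}F(\mathrm ir)\big)-r
$$

are continuous arguments of $F(\mathrm ir)$ on $\{|G|\le|P|\}$ and $\{|P|\le|G|\}$, respectively.

We compare them at $\gamma=\gamma_\pm$, omitting the subscripts. Let $\alpha=\gamma-2\pi m$. Both $\varphi$ and $\varphi-\alpha=2\pi(m-\psi)$ lie in $(0,2\pi)$. By (4),

$$
F(\mathrm i\gamma)=\frac{1-e^{\mathrm i(\varphi-\alpha)}}{1-e^{\mathrm i\varphi}}=e^{-\mathrm i\alpha/2}\,\frac{\sin\frac{\varphi-\alpha}{2}}{\sin\frac\varphi2}.\tag{9}
$$

This also holds for $\gamma=0$, where $m=\alpha=0$. Both sines are positive and $|\alpha/2|<\pi$. Hence

$$
A_{\rm out}(\gamma)=-\frac\alpha2,\qquad A_{\rm in}(\gamma)=\frac\alpha2-\gamma=A_{\rm out}(\gamma)-2\pi m.
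$$

Consequently, the three pieces

$$
A_{\rm out}\ \text{ on }[0,\gamma_-],\qquad A_{\rm in}+2\pi m_-\ \text{ on }[\gamma_-,\gamma_+],\qquad A_{\rm out}+2\pi(m_--m_+)\ \text{ on }[\gamma_+,\infty)
$$

join to form a continuous argument. Either of the first two intervals may be a single point. Since $A_{\rm out}$ vanishes at $0$ and at $\infty$, the total change is $2\pi(m_--m_+)$, which proves (5). $\blacksquare$

***2) Theorem 1:*** Under (6), the quadratic $P+G$ has no zero in $\mathbb C_+$. By Lemma 1, stability means that $\psi_-$ and $\psi_+$ lie in a common interval $(m-1,m)$ with $m\in\mathbb Z$. Condition (7) reads $m-1<\psi_-$ and $\psi_+<m$, so it is necessary.

Conversely, assume (7). If $\gamma_-=0$, then $\psi_-=-\frac12$ and $\psi_+>-1$. This forces $m=0$, and both numbers lie in $(-1,0)$.

If $\gamma_->0$, then $s_2^2>k_1^2$ by (3), so $s_2-k_1>0$ by (6). At $\mathrm i\gamma_\pm$, relation (4) gives $P-G=\mathrm i\cot(\varphi_\pm/2)\,(P+G)$. Taking real parts yields

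$$
(s_1+k_2)\cot\frac{\varphi_\pm}{2}=\gamma_\pm-\frac{s_2-k_1}{\gamma_\pm}.
$$

The right side increases with $\gamma_\pm$, so $\varphi_+\le\varphi_-$. Thus $m-1<\psi_-\le\psi_+<m$, as required.

The last assertion of the theorem is read off from the definitions in Appendix B. $\blacksquare$

***3) Theorem 2:*** Fix $l\ge2$. Without noise, the projection of (1) on $q_l$ is

$$
\dot x=v,\qquad \dot v=-\lambda_lx-d\,v-\mu_lx(t-\tau)-\kappa_lv(t-\tau).\tag{10}
$$

Its characteristic function is $\chi_l(z)=\tau^{-2}\chi(\tau z)$, with $\chi$ taken at $(s;k)_l$. On $\mathbb C_+$ it has no zeros and satisfies $\chi_l(z)/z^2\to1$ at infinity. Hence $1/\chi_l(z)=O\big((1+|z|)^{-2}\big)$ there. In particular, $\mathfrak f_l<\infty$.

*Transients.* Let $(x,v)$ solve (10). By Gronwall's inequality it grows at most exponentially. Define a continuous function by $p(t)=x(t)-x(0)e^{-t}$ for $t\ge0$ and $p(t)=0$ for $t<0$. For large $\operatorname{Re}z$, transforming (10) gives

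$$
\begin{aligned}
\chi_l(z)\,\hat p(z)={}&v(0)+x(0)\,\frac{z+d-\lambda_l+(\kappa_l-\mu_l)e^{-\tau z}}{z+1}\\
&-\int_0^\tau e^{-zt}\big[\mu_lx(t-\tau)+\kappa_lv(t-\tau)\big]\,\mathrm dt.
\end{aligned}\tag{11}
$$

The right side is holomorphic and bounded on $\mathbb C_+$. So $\hat p$ extends holomorphically to $\mathbb C_+$, where it is $O\big((1+|z|)^{-2}\big)$. Apply Fourier inversion on a vertical line far to the right, and move that line to the imaginary axis by Cauchy's theorem:

$$
p(t)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm irt}\,\hat p(\mathrm ir)\,\mathrm dr,\qquad t\in\mathbb R.\tag{12}
$$

By the Riemann–Lebesgue lemma, $p(t)\to0$, and hence $x(t)\to0$.

*Impulse response.* Let $(h_l,\dot h_l)$ be the solution of (10) whose history is zero except for $v(0)=1$. For this solution $p=h_l$, and (11) reads $\hat h_l=1/\chi_l$. Plancherel's theorem, applied to (12), gives

$$
\int_0^\infty h_l(t)^2\,\mathrm dt=\frac1{2\pi}\int_{\mathbb R}\frac{\tau^4\,\mathrm dr}{|\chi(\mathrm i\tau r)|^2}=\frac{\tau^3}{2\pi}f\big((s;k)_l\big).
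$$

*Noise.* The matrix $HH^T=\frac{\eta^2}{J^2}I_n+\eta'^2(M^2+K^2)$ is diagonalized by $Q$. The processes $Z^{(l)}_t=q_l^TH\xi_t$ are therefore independent Brownian motions with variances $b_l^2t$. If $x_l$ solves (10) with the projected initial history, then

$$
q_l^T\theta_t=x_l(t)+\int_0^th_l(t-u)\,\mathrm dZ_u^{(l)}.\tag{13}
$$

To verify this, write (10) for $(h_l,\dot h_l)$ in integrated form at time $t-u$, and integrate against $\mathrm dZ^{(l)}_u$ over $[0,t]$. The kernels are deterministic and bounded, so the integrals may be exchanged. The initial value $\dot h_l(0)=1$ produces the forcing term $Z^{(l)}_t$. Thus the convolutions of $h_l$ and $\dot h_l$ with $\mathrm dZ^{(l)}$ solve the projection of (1) with zero history, and (13) follows by linearity.

By (13), the variables $q_l^T\theta_t$, $l\ge2$, are independent and Gaussian. Their means tend to $0$ and their variances tend to $\mathfrak f_l/(2\pi)$. Since $B_nq_1=0$, we have $y_t=\sum_{l\ge2}(q_l^T\theta_t)\,B_nq_l$, and the theorem follows. $\blacksquare$

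***4) Theorem 3:*** By Theorem 2, $\bar y^{(i,j)}\sim\mathcal N(0,\sigma_{ij}^2)$. Put $a=\sigma_{ij}\nu_\varepsilon\ge0$. For $\delta>0$,

$$
\mathbb P\big(|\bar y^{(i,j)}|\in U_\delta\big)<\varepsilon\iff\zeta\frac{1+\delta}{c+\delta}>a\iff(\zeta-a)\,\delta>ca-\zeta.
$$

If $a\ge\zeta$, no $\delta>0$ qualifies, because $c>1$. If $a<\zeta$, the infimum is $\max\{0,(ca-\zeta)/(\zeta-a)\}$. This is (8). $\blacksquare$

### B. The Sets $\mathbb W_r$ and the Function $f$

In [1], the angles $\varphi_\pm$ are specified by their cosines and sines. These are the real and imaginary parts of $-G(\mathrm i\gamma_\pm)/P(\mathrm i\gamma_\pm)$, in agreement with (4). The three sets consist of the points with $s_1,s_2\ge0$ that satisfy (6) and, respectively:

- $\mathbb W_1$: $s_2^2>k_1^2$ and $\Delta\le2\sqrt{s_2^2-k_1^2}$.
- $\mathbb W_2$: $s_2^2\le k_1^2$ and $\gamma_+<\varphi_+$.
- $\mathbb W_3$: $s_2^2>k_1^2$, $\Delta>2\sqrt{s_2^2-k_1^2}$, and either $\gamma_+<\varphi_+$ or (7) holds for some $m$ in a specified finite range of positive integers.

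The inequality $\gamma_+<\varphi_+$ is (7) with $m=0$, because $\gamma_-\ge0>\varphi_--2\pi$. So (7) holds throughout $\mathbb W_2\cup\mathbb W_3$.

On $\mathbb W_1$, identity (3) shows that the band is empty or a single point, so $\psi_-=\psi_+$. Then (7) holds unless this common value is an integer. In that case $\chi$ has an imaginary zero by Lemma 1, and the integral (2) diverges.

Finally, at $z=\mathrm ir$ we have $|\chi|^2=|P|^2+|G|^2+2\operatorname{Re}\big(\overline PGe^{-\mathrm ir}\big)$, where

$$
\overline PG=(s_1k_2-k_1)r^2+s_2k_1-\mathrm i\,r\,(k_2r^2+s_1k_1-k_2s_2).
$$

This gives the denominator in [1, eq. (21)], so (2) is the function $f$ used there.

## References

[1] C. Somarakis, G. Liu, and N. Motee, "Risk of phase incoherence in wide area control of synchronous power networks," arXiv:2112.14675, 2021.

[2] C. Somarakis, G. Liu, and N. Motee, "Risk of phase incoherence in wide area control of synchronous power networks with time-delayed and corrupted measurements," *IEEE Trans. Autom. Control*, vol. 68, pp. 7676–7691, 2023.

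[3] A. Chakrabortty and P. P. Khargonekar, "Introduction to wide-area control of power systems," in *Proc. American Control Conference*, 2013, pp. 6758–6770.

[4] F. Dörfler, M. R. Jovanović, M. Chertkov, and F. Bullo, "Sparsity-promoting optimal wide-area control of power networks," *IEEE Trans. Power Syst.*, vol. 29, pp. 2281–2291, 2014.

[5] Y. Kuang, *Delay Differential Equations: With Applications in Population Dynamics*. Academic Press, 1993.

[6] K. L. Cooke and Z. Grossman, "Discrete delay, distributed delay and stability switches," *J. Math. Anal. Appl.*, vol. 86, pp. 592–627, 1982.

[7] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[8] S.-E. A. Mohammed, *Stochastic Functional Differential Equations*. Pitman, 1984.

[9] V. Pandey and N. Motee, "Entropic value-at-risk for inter-vehicle collision in platoons: Network- and delay-induced bounds on risk due to extreme events," arXiv:2605.08015, 2026.

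[10] H. Nyquist, "Regeneration theory," *Bell Syst. Tech. J.*, vol. 11, pp. 126–147, 1932.

[11] G. Stépán, *Retarded Dynamical Systems: Stability and Characteristic Functions*. Longman, 1989.

[12] B. D. Hassard, "Counting roots of the characteristic equation for linear delay-differential systems," *J. Differential Equations*, vol. 136, pp. 222–235, 1997.

[13] M. Reiß, M. Riedle, and O. van Gaans, "Delay differential equations driven by Lévy processes: Stationarity and Feller properties," arXiv:math/0505684, 2005.

[14] A. Basse-O'Connor, M. S. Nielsen, J. Pedersen, and V. Rohde, "Continuous-time models with an autoregressive structure," arXiv:1704.08574, 2017.
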